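\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}

\newcommand{\Lik}{\mathcal L}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\ii}{\mathrm i}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Gap Detection in Poisson Processes under Compositional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated recordings of a Poisson process are often distorted by a random warping of time, known as compositional noise. A gap in the intensity then falls at a different time in every trial. We ask how many trials are needed to detect a gap that is too short to be seen in any one of them. Suppose that the gap has length $\ell$, that a trial has $\Lambda\asymp\ell^{-a}$ expected events with $0\le a<1$, and that the warping derivatives and the background intensity are H\"older of order $s\in(0,1]$. We show that the number of trials required is of order $\sqrt\Lambda\,(\Lambda\ell)^{-(k+1)}$, where $k=\max\{2,\lceil(1-a/2)/s\rceil\}$. The upper and lower bounds match up to constants if $\Lambda$ is bounded or the fraction of the intensity preceding the gap is known, and up to a factor $\log\Lambda$ otherwise. The exponent is therefore a step function of the smoothness. For bounded $\Lambda$, the number of trials jumps from $\ell^{-3}$ to $\ell^{-4},\ell^{-5},\dots$ as $s$ falls below $1/2,1/3,\dots$. If the warping derivatives are only bounded above and below, it is $\exp(\Theta(\log^2(1/\ell)))$.
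\end{abstract}

\section{Introduction}

Poisson processes are a standard model for event times recorded over repeated trials, such as the spikes of a neuron during a repeated movement. One of the simplest features of an intensity is a gap, an interval on which it vanishes. When the trials share a clock, a gap is easy to find by pooling them. If it has length $\ell$, each trial has $\Lambda$ expected events, and the background density is bounded below, then a search for an empty interval succeeds with $O((\Lambda\ell)^{-1}\log(1/\ell))$ trials.

Often the trials do not share a clock. Schluck, Wu and Srivastava \cite{sws} modeled this by composing each trial with its own random diffeomorphism of the time axis, which they called compositional noise. Their motivating example is a set of spike trains with a gap whose position and length vary between trials, and which a pooled kernel estimate fails to show. They estimate a density in each trial and take a Karcher mean. Their consistency theorem lets $\Lambda$ tend to infinity before the number of trials does, so every feature is eventually visible in every trial. This leaves a natural question: \emph{if a gap is too short to be seen in any single trial, how many warped trials does it take to detect it?}

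Earlier work on warped point processes has concentrated on estimation. Bigot and colleagues \cite{bigot} found minimax rates under random shifts with a known law. Panaretos and Zemel \cite{pz} treated nonlinear warping with a growing number of events, and Peng and colleagues \cite{peng} studied the related Wasserstein barycenter under sparse sampling. On the testing side, Fromont, Grela and Le Gu\'evel \cite{fromont} gave minimax tests for a transitory change in one Poisson process, and Chan and Walther \cite{cw} found the detection boundary for signals that are aligned across many sequences. The closest setting we know is that of Ritov, Raz and Bergman \cite{ritov}, where the intensity of each trial switches at a random time and the aim is to estimate the law of that time. In the present problem, the warping both moves the gap and perturbs the intensity around it, and these perturbations can imitate a gap.

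In this paper we determine the number of trials required. Two effects govern the answer. The first is helpful: warping preserves area, so the gap follows nearly the same number of events in every trial. Counting events narrows its position to about $N=1/(\ell\sqrt\Lambda)$ intervals of length $\ell$. The second is harmful: a warping whose derivative is H\"older of order $s$ can change the intensity on each of these intervals by a fraction $\ell^s$. The $k$th powers of these changes add up to $N\ell^{sk}$, while a gap contributes a term of order one. We prove that an optimal test uses $k$-tuples of nearby events, where $k\ge2$ is the first order for which $N\ell^{sk}$ stays bounded.

Several of the ideas have precedents. In multi-reference alignment, the sample size is also set by the first moment that separates two models \cite{perry,bnr}. There the order depends on the signal, whereas here it depends on the regularity of the noise. Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny \cite{lns}; see also \cite{wy,kania}. The additional difficulty here is that every trial under the alternative must contain exactly one gap, preceded by exactly the same mass. The main work is to match moments under these two constraints.

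Section \ref{sec:method} describes the model and the test. Section \ref{sec:theory} proves the main theorem, and Section \ref{sec:ext} treats warping derivatives that are merely bounded. Section \ref{sec:disc} discusses what remains open. The constructions for the lower bounds are in the Appendix.

\section{Method}\label{sec:method}

We first recall the model, then identify two features of a gap that warping leaves unchanged, and build a test on them.

\subsection{Review of Poisson Process and Compositional Noise}

Write $PP(\lambda)$ for the Poisson process on $[0,1]$ with intensity $\lambda$. Let $\Gamma$ be the group of increasing $C^1$ diffeomorphisms of $[0,1]$, acting on functions by $(f;\gamma)=(f\circ\gamma)\dot\gamma$. In the model of \cite{sws}, the trial $S_i$ is the image under $\gamma_i^{-1}$ of a $PP(\Lambda f)$, where $f$ is a density and $\gamma_i\in\Gamma$ is an independent, unobserved warping. By Lemma 1 of that paper,
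\begin{equation}\label{eq:model}
S_i\mid\gamma_i\ \sim\ PP\big(\Lambda\,(f;\gamma_i)\big),\qquad i=1,\dots,n.
\end{equation}

We use two standard facts about $S\sim PP(\lambda)$ \cite{lp}. For a bounded complex function $h$,
\begin{equation}\label{eq:pgf}
E\prod_{x\in S}h(x)=\exp\int(h-1)\lambda .
\end{equation}
For a bounded real function $\kappa$, let $U$ be the sum of $\kappa(x_1)\cdots\kappa(x_k)$ over ordered $k$-tuples of distinct events. The multivariate Mecke formula gives
\begin{equation}\label{eq:mecke}
EU=\Big(\int\kappa\lambda\Big)^k,\qquad
EU^2=\sum_{q=0}^k\binom kq^2q!\Big(\int\kappa^2\lambda\Big)^q\Big(\int\kappa\lambda\Big)^{2k-2q}.
\end{equation}

\subsection{Gaps under Compositional Noise}

Fix $0\le s\le1$ and $L>0$. Let $\|v\|_{C^s}$ be the larger of $\sup|v|$ and $\sup_{x\ne y}|v(x)-v(y)|/|x-y|^s$. Let $\mathcal D$ be the set of positive continuous functions $g$ on $[0,1]$ with $\|\log g\|_{C^s}\le L$.

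\begin{definition}\label{def:gap}
A density $f$ has a \emph{gap of length $\ell$} if $f=g(1-\psi)$, where $g\in\mathcal D$ and the measurable function $\psi:[0,1]\to[0,1]$ equals $1$ on an interval of length $\ell$ and vanishes outside an interval $I\subset[1/4,3/4]$ of length $4\ell$. The \emph{level} $u^*$ of the gap is the mass of $f$ to the left of $I$. Its \emph{missing mass} is $m^*=\int g\psi$.
\end{definition}

The edges of the gap may be abrupt or sloped. Note that $e^{-L}\ell\le m^*\le4e^L\ell$.

\begin{lemma}\label{lem:inv}
Let $f$ be as in Definition \ref{def:gap} and let $\dot\gamma\in\mathcal D$. Then $(f;\gamma)=g_\gamma(1-\psi\circ\gamma)$, where $g_\gamma=(g;\gamma)$ takes values in $[e^{-2L},e^{2L}]$ and $\|g_\gamma\|_{C^s}$ is bounded in terms of $L$. The interval $\gamma^{-1}(I)$ has length at most $4e^L\ell$ and distance at least $e^{-L}/4$ from $\{0,1\}$. The mass of $(f;\gamma)$ to its left is $u^*$, and $\int g_\gamma\,(\psi\circ\gamma)=m^*$.
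\end{lemma}

\begin{proof}
The bounds follow from $e^{-L}\le\dot\gamma\le e^L$ and $\log g_\gamma=\log g\circ\gamma+\log\dot\gamma$. The two identities follow by substituting $y=\gamma(x)$.
\end{proof}

\subsection{Alignment by Counting}

By Lemma \ref{lem:inv}, the gap follows about $\Lambda u^*$ events in every trial. We therefore weight each time by a function of the number of earlier events. For $\Omega\ge1$, put
\[
\hat\phi(\omega)=\frac1\Omega\Big(1-\frac{|\omega|}\Omega\Big)_+,\qquad
\phi(y)=\int\hat\phi(\omega)e^{\ii\omega y}d\omega=\frac{2(1-\cos\Omega y)}{\Omega^2y^2}.
\]
Then $0\le\phi(y)\le\min\{1,4/(\Omega y)^2\}$, and $\phi(y)\ge0.9$ for $|y|\le1/\Omega$. For a candidate level $u$ and a count $X$, define the real weight
\[
W_u(X)=\int\hat\phi(\omega)\,e^{-\ii\omega\sqrt\Lambda u}\Big(1+\frac{\ii\omega}{\sqrt\Lambda}\Big)^{X}d\omega .
\]
This is a deconvolution kernel of the kind used for Poisson mixtures in \cite{zhang}.

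\begin{lemma}\label{lem:weight}
Let $X\sim Poisson(\Lambda u')$ with $0\le u'\le1$, and put $y=\sqrt\Lambda(u'-u)$. Then $EW_u(X)=\phi(y)$ and $EW_u(X)^2\le e^{\Omega^2}\min\{1,16/y^2\}$.
\end{lemma}

\begin{proof}
The identity $E\zeta^X=e^{\Lambda u'(\zeta-1)}$ gives the mean, and also
\[
EW_u(X)^2=\iint\hat\phi(\omega)\hat\phi(\omega')e^{\ii(\omega-\omega')y+u'\omega\omega'}d\omega\,d\omega'
=\sum_{q\ge0}\frac{(u')^q}{q!}\Big|\int\omega^q\hat\phi(\omega)e^{\ii\omega y}d\omega\Big|^2 .
\]
The last integral has modulus at most $\Omega^q$. The function $\omega^q\hat\phi(\omega)$ has total variation at most $4\Omega^q$, so integration by parts also bounds it by $4\Omega^q/|y|$.
\end{proof}

\subsection{Gap Detection Method}

The test compares each short block with the average of the next eight. This asymmetry keeps the contribution of a gap positive when the contrast is raised to an odd power.

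\subsubsection*{Algorithm 1: Gap Detection}
The inputs are an order $k\ge2$, a cutoff $\Omega\ge1$, and $G$ groups of $n_0$ trials.
\begin{enumerate}
\item Cut $[0,1]$ into $P=\lfloor1/(4e^L\ell)\rfloor$ equal blocks $B_1,\dots,B_P$. For $j\le P-8$, put $\kappa_j=\frac18\sum_{q=1}^8\mathbf 1_{B_{j+q}}-\mathbf 1_{B_j}$.
\item In each trial, let $X_j$ be the number of events before $B_j$. Let $U_j$ be the sum of $\kappa_j(x_1)\cdots\kappa_j(x_k)$ over ordered $k$-tuples of distinct events.
\item For each multiple $u\in[0,1]$ of $1/\lceil\Omega\sqrt\Lambda\rceil$, compute $T(u)=\sum_jW_u(X_j)U_j$ in each trial, and average it within each group.
\item Report a gap if, for some $u$, more than half of the group averages exceed $\Delta=(e^{-L}\Lambda\ell/8)^k$.
\end{enumerate}

\section{Asymptotic Theory on the Number of Trials}\label{sec:theory}

We let $\ell\to0$ under the following assumptions.
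\begin{enumerate}
\item The trials are independent and follow Eqn.~\ref{eq:model}.
\item The warpings have a common unknown law, with $\dot\gamma_i\in\mathcal D$. They are centered as in \cite{sws}: $E\sqrt{(\gamma_i^{-1})'(x)}$ does not depend on $x$.
\item Under $H_0$, the unknown density $f$ lies in $\mathcal D$. Under $H_1$, it has a gap of length $\ell$.
\item The total intensity is $\Lambda=\Lambda_0\ell^{-a}$, with $\Lambda_0\ge1$ and $0\le a<1$ fixed.
\end{enumerate}
Let $n^*$ be the least $n$ for which some test has both error probabilities at most $1/4$, for all densities and warping laws allowed above. The test may depend on $\ell,\Lambda,s$ and $L$. The letters $c$ and $C$ denote positive constants that depend only on $s,L,a,\Lambda_0$ and may change from line to line. All statements are for sufficiently small $\ell$. We write
\[
\mu=\Lambda\ell,\qquad N=\frac1{\ell\sqrt\Lambda}.
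\]
The gap removes on the order of $\mu$ events per trial, and $\mu$ tends to zero as a power of $\ell$. Also $1/N\le\mu$ and $c\ell^{-1/2}\le N\le\ell^{-(1-a/2)}$.

\begin{theorem}\label{thm:main}
Let $0<s\le1$ and $k=\max\{2,\lceil(1-a/2)/s\rceil\}$. Then
\[
c\,\frac{\sqrt\Lambda}{(\Lambda\ell)^{k+1}}\ \le\ n^*\ \le\ C\,\frac{\sqrt\Lambda}{(\Lambda\ell)^{k+1}}\,\log(2\Lambda).
\]
Algorithm 1 attains the upper bound. If the level $u^*$ is specified under $H_1$, the factor $\log(2\Lambda)$ can be removed, and the lower bound still holds in the worst case over $u^*$.
\end{theorem}

\begin{proof}
The stated order is $N\mu^{-k}$. For $k=2$, the lower bound is Lemma \ref{lem:two}. For $k\ge3$ we have $s(k-1)<1-a/2$, so it follows from Lemma \ref{lem:high}. Each of these lemmas uses a single density under $H_1$, and hence a single level.

We turn to the upper bound. The choice of $k$ gives
\begin{equation}\label{eq:k}
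N\ell^{sk}\le1,\qquad \ell^{2sk}\le\ell .
\end{equation}
Consider one trial and condition on its warping $\gamma$. All bounds below are uniform in $\gamma$. Under $H_0$ we take $g=f$ and $\psi=0$. Let $u_j$ be the mass of $(f;\gamma)$ before $B_j$, and put
\[
y_j=\sqrt\Lambda(u_j-u),\qquad d_j=\Lambda\int\kappa_j\,(f;\gamma),\qquad W_j=W_u(X_j).
\]
The variables $X_j$ and $U_j$ depend on disjoint intervals. By Eqn.~\ref{eq:mecke} and Lemma \ref{lem:weight},
\[
ET(u)=\sum_j\phi(y_j)\,d_j^k,\qquad EU_j^2\le C\mu^k .
\]
By Lemma \ref{lem:inv}, a gap is contained in two consecutive blocks $B_{j_0},B_{j_0+1}$, far from the endpoints. So $y_j$ is nondecreasing, and $y_{j+1}-y_j\ge c/N$ with at most two exceptions. An interval of length $x$ thus contains at most $C(1+Nx)$ of the $y_j$. It follows that
\begin{equation}\label{eq:sums}
\sum_j\phi(y_j)\le C(1+N/\Omega),\qquad \sum_jEW_j^2\le Ce^{\Omega^2}N,
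\end{equation}
with $C$ independent of $\Omega$.

Under $H_1$, call the ten indices $j_0-8,\dots,j_0+1$ special. Under $H_0$, no index is special. Since $\int\kappa_j=0$, every other index has $|d_j|\le C\mu\ell^s$. By Eqns.~\ref{eq:k} and \ref{eq:sums}, these other indices contribute at most $C\mu^k(\ell^{sk}+1/\Omega)$ to $ET(u)$ in absolute value. Fix $\Omega$ so large that this is at most $\Delta/4$ for small $\ell$. Then $|ET(u)|\le\Delta/4$ for every $u$ under $H_0$.

Under $H_1$, let $\theta m^*$ and $(1-\theta)m^*$ be the missing masses in $B_{j_0}$ and $B_{j_0+1}$. For the special indices, $d_j=\Lambda m^*\theta_j+O(\mu\ell^s)$, where the $\theta_j$ are, in order,
\[
-\theta/8,\quad -1/8\ \text{(seven times)},\quad \theta-(1-\theta)/8,\quad 1-\theta .
\]
All are at least $-1/8$, and one of the last two is at least $7/16$. Take the grid point $u$ nearest to $u^*$. For the special indices, $|y_j|\le1/(2\Omega)+C/N\le1/\Omega$, so $0.9\le\phi(y_j)\le1$. Since $k\ge2$,
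\[
\sum_{j\text{ special}}\phi(y_j)\theta_j^k\ \ge\ 0.9\,(7/16)^k-9\cdot8^{-k}\ \ge\ 2\cdot8^{-k}.
\]
As $m^*\ge e^{-L}\ell$, we obtain $ET(u)\ge(2-o(1))\Delta-\Delta/4\ge3\Delta/2$.

For the second moment, write $T(u)=\sum_jW_j(U_j-d_j^k)+\sum_jW_jd_j^k$. The centered variable $U_j-d_j^k$ is independent of all events before $B_j$. Hence terms of the first sum whose indices agree modulo $9$ are uncorrelated, and that sum has second moment at most $9\sum_jEW_j^2\,EU_j^2\le CN\mu^k$. By the Cauchy--Schwarz inequality and Eqn.~\ref{eq:k}, the second sum has second moment at most
\[
\sum_jEW_j^2\ \sum_jd_j^{2k}\ \le\ CN\mu^{2k}(10+P\ell^{2sk})\ \le\ CN\mu^k .
\]

Now average over $\gamma$. The bounds on the mean persist, and $\mathrm{Var}\,T(u)\le CN\mu^k$. Take $n_0=\lceil CN\mu^{-k}\rceil$ with $C$ large. By Chebyshev's inequality, a group average differs from its mean by $\Delta/2$ or more with probability at most $1/8$. By Hoeffding's inequality, this happens in at least half of the groups with probability at most $e^{-G/4}$. The grid has at most $\Omega\sqrt\Lambda+2$ points, so $G=\lceil C\log(2\Lambda)\rceil$ suffices. If $u^*$ is specified, use only $u=u^*$ and $G=1$.
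\end{proof}

Table \ref{tab:rates} lists the orders for fixed $\Lambda$. Improving the smoothness from $s=1/2$ to $s=1$ changes only the constant. Lowering it from $1/2$ by any fixed amount costs at least a factor of order $1/\ell$.

\begin{table}[ht]
\centering
\caption{Number of trials needed for fixed $\Lambda$ (Theorems \ref{thm:main} and \ref{thm:zero})}\label{tab:rates}
\begin{tabular}{|c|c|c|}
\hline
Smoothness & Events per tuple & Order of $n^*$\\
\hline
$1/2\le s\le1$ & $2$ & $\ell^{-3}$\\
$1/3\le s<1/2$ & $3$ & $\ell^{-4}$\\
$1/k\le s<1/(k-1)$ & $k$ & $\ell^{-(k+1)}$\\
$s=0$ & up to $C\log(1/\ell)$ & $\exp(\Theta(\log^2(1/\ell)))$\\
\hline
\end{tabular}
\end{table}

\section{Extension to Bounded Warping Derivatives}\label{sec:ext}

The consistency theorem of \cite{sws} has no H\"older condition. Apart from continuity, the only regularity it asks for is that the density and the warping derivatives be bounded above and below. This corresponds to $s=0$. A gap is still detectable in this case, but not with polynomially many trials.

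\begin{theorem}\label{thm:zero}
If $s=0$, then $c\log^2(1/\ell)\le\log n^*\le C\log^2(1/\ell)$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:high} with $k=\lfloor c_1\log(1/\ell)\rfloor$. The number $\delta$ in that lemma is now constant, so $V\le\ell^{-1/4}$ if $c_1$ is small, and the hypothesis holds. Hence $n^*\ge c(4e^2\mu)^{-k}$. Since $\mu=\Lambda_0\ell^{1-a}$, this is the lower bound.

For the upper bound we approximate the indicator of an empty block by a polynomial, as in support size estimation \cite{wy}. Cut $[0,1]$ into $P=\lceil2e^L/\ell\rceil$ equal blocks and put $\mu_0=e^{2L}\Lambda/P$, so that $c\ell\le\mu_0\le1$. Given the warping, the count $Z_j$ in block $j$ is Poisson with mean $\mu_0\theta_j$, where $0\le\theta_j\le1$. Under $H_0$, every $\theta_j$ is at least $e^{-4L}$. Under $H_1$, the warped density vanishes on an interval of length $e^{-L}\ell$, so some $\theta_j$ is zero. Let $k=\lceil e^{4L}\log(2P)\rceil$ and
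\[
T=\sum_{j=1}^P\sum_{q=0}^k\binom kq(-\mu_0)^{-q}\,Z_j(Z_j-1)\cdots(Z_j-q+1).
\]
Its conditional mean is $\sum_j(1-\theta_j)^k$. This is at most $1/2$ under $H_0$ and at least $1$ under $H_1$. By Eqn.~\ref{eq:mecke}, each falling factorial has second moment at most $4^kk!$. Therefore
\[
ET^2\le P^2\,16^k\,k!\,\mu_0^{-2k}\le\exp(C\log^2(1/\ell)).
\]
Report a gap when the average of $T$ over the trials exceeds $3/4$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

A gap can be detected under compositional noise even when each trial has a bounded expected number of events, so that no individual warping can be recovered. The cost is polynomial in $1/\ell$ for every positive H\"older order, and its exponent moves in steps. The tests do not use the centering condition. The lower bounds satisfy it, and they remain valid when the density and the warping law under each hypothesis are disclosed.

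Some questions remain. When $\Lambda$ grows and the level is unknown, we have not decided whether the factor $\log\Lambda$ is necessary. The lower bounds use gaps with sloped edges, and we have not proved them for the smaller class of abrupt gaps. Finally, the tests require $\ell$, $\Lambda$, $s$ and $L$, and their constants were chosen for ease of proof. Use on recorded spike trains would need a data-driven calibration.

\section*{Appendix}

\subsection*{A. Tools for the lower bounds}

Let $\psi_0$ be the trapezoid that vanishes outside $[0,3\ell]$, equals $1$ on $[3\ell/4,9\ell/4]$, and is linear on the two remaining pieces. Put $\psi_x=\psi_0(\cdot-x)$ and $m=\int\psi_0=9\ell/4$. The first lemma allows us to specify the random density of a trial directly. Its proof recovers $f$ from the Karcher mean formula of \cite{sws}.

\begin{lemma}\label{lem:real}
There is $\varepsilon_0\in(0,1/4)$, depending only on $L$, with the following property. Let $h$ be a random density that satisfies one of these conditions:
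\begin{enumerate}
\item[(a)] $\|h-1\|_{C^s}\le\varepsilon_0$;
\item[(b)] $h=g(1-\psi_x)$ for a random pair $(g,x)$ with $\|g-1\|_{C^s}\le\varepsilon_0$, $g=1$ on $[x,x+3\ell]$, and $\int_0^xg=1/2$.
\end{enumerate}
Assume that $h$ and $g$ are continuous. Then $h=(f;\gamma)$, where $\gamma$ satisfies Assumption 2 and $f$ is a nonrandom density. It satisfies $H_0$ in case (a) and $H_1$ in case (b).
\end{lemma}

\begin{proof}
In case (a) put $g=h$. The integral of $g$ is nonrandom: it is $1$ in case (a) and $1+m$ in case (b). Let $Q:[0,\int g]\to[0,1]$ be the inverse of $y\mapsto\int_0^yg$. Define $\bar Q$ by $\bar Q(0)=0$ and $\sqrt{\bar Q'}=\beta^{-1}E\sqrt{Q'}$, with $\beta$ chosen so that $\bar Q$ maps onto $[0,1]$. Put $\bar g=(\bar Q^{-1})'$ and $\gamma=\bar Q\circ Q^{-1}$. Then $g=(\bar g;\gamma)$ and $(\gamma^{-1})'=(Q'/\bar Q')\circ\bar Q^{-1}$. Hence $E\sqrt{(\gamma^{-1})'}\equiv\beta$.

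Since $Q'=1/(g\circ Q)$, we have $\|Q'-1\|_{C^s}=O(\varepsilon_0)$ and $\beta=1+O(\varepsilon_0)$. The same norm bound follows in turn for $\bar Q'$, $\bar g$ and $\dot\gamma$. So $\bar g,\dot\gamma\in\mathcal D$ if $\varepsilon_0$ is small. In case (a) take $f=\bar g$.

In case (b), $\psi_x=\psi_0(Q^{-1}-1/2)$. Put $\psi=\psi_0(\bar Q^{-1}-1/2)$ and $f=\bar g(1-\psi)$. Then $\psi\circ\gamma=\psi_x$, so $h=(f;\gamma)$. On $[1/2,1/2+3\ell]$ we have $Q'=1$ and hence $\bar Q'=\beta^{-2}$. Thus $\psi=1$ on an interval of length $3\ell/(2\beta^2)\ge\ell$. It vanishes outside an interval of length $3\ell/\beta^2\le4\ell$ that starts at $1/2+O(\varepsilon_0)$.
\end{proof}

Let $E_*$ denote expectation for the homogeneous process $S\sim PP(\Lambda)$, and put $\Lik(h)=\prod_{x\in S}h(x)$. For a density $h$, this is the likelihood ratio of $PP(\Lambda h)$. A trial with a random density $h$ has likelihood ratio $E\Lik(h)$, the expectation being over $h$. If $h$ and $\tilde h$ are bounded with integral $1$, and $1/2\le r\le2$, then Eqn.~\ref{eq:pgf} gives
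\begin{equation}\label{eq:fock}
E_*\frac{\Lik(h)\Lik(\tilde h)}{\Lik(r)}=\exp\Big(\Lambda\int(1-r)+\inner{h-r}{\tilde h-r}\Big),
\qquad\text{where }\inner{v}{\tilde v}=\Lambda\int\frac{v\tilde v}r .
\end{equation}

\begin{lemma}\label{lem:hell}
Let $p_0>0$ and $p_1$ be the likelihood ratios of one trial under two models, allowed by $H_0$ and $H_1$ respectively. If $p_1-p_0=R+\mathcal E$, then
\[
1/n^*\le16\,E_*[R^2/p_0]+8\,E_*|\mathcal E| .
\]
\end{lemma}

\begin{proof}
The quantity $(\sqrt{p_1}-\sqrt{p_0})^2$ is at most both $|p_1-p_0|$ and $(p_1-p_0)^2/p_0$. Use the first bound where $|\mathcal E|\ge|R|$ and the second elsewhere. This gives $d^2:=E_*(\sqrt{p_1}-\sqrt{p_0})^2\le4E_*[R^2/p_0]+2E_*|\mathcal E|$. The total variation distance for $n$ trials is at most $\sqrt n\,d$ \cite[Sec.~2.4]{tsybakov}. A test with both errors at most $1/4$ forces it to be at least $1/2$.
\end{proof}

Next, let $\nu$ be a linear functional on entire functions of $y$, given by a real combination of finitely many values and first derivatives at real points. Suppose that $\nu[y^q]=0$ for $0\le q<k$ and $|\nu[y^q]|\le A$ for $q\ge k$. For bounded real $b,v$ with $\int b=1$ and $\int v=0$, put $R(b,v)=\nu[\Lik(b+yv)]$.

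\begin{lemma}\label{lem:rem}
Let $(b,v)$ and $(\tilde b,\tilde v)$ be two such pairs, let $1/2\le r\le2$, and let $0<\varepsilon\le1$. Suppose that $\Lambda\int(1-r)$, $\Lambda\int(b-r)^2$ and $\Lambda\int(\tilde b-r)^2$ are at most $C_1$, and that
\[
|\langle v,\tilde b-r\rangle|+|\langle\tilde v,b-r\rangle|\le C_1\varepsilon,\qquad|\inner v{\tilde v}|\le C_1\varepsilon^2 .
\]
Then $|E_*[R(b,v)R(\tilde b,\tilde v)/\Lik(r)]|\le C_2A^2\varepsilon^{2k}$, where $C_2$ depends only on $C_1$.
\end{lemma}

\begin{proof}
Take $h=b+yv$ and $\tilde h=\tilde b+\tilde y\tilde v$ in Eqn.~\ref{eq:fock}. The required expectation is obtained by applying $\nu$ in both $y$ and $\tilde y$. The right side of Eqn.~\ref{eq:fock} is entire, and is bounded by a constant for $|y|,|\tilde y|\le2/\varepsilon$. By Cauchy's estimate, its coefficient of $y^q\tilde y^{\tilde q}$ is at most that constant times $(\varepsilon/2)^{q+\tilde q}$. Sum over $q,\tilde q\ge k$.
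\end{proof}

A gap can only be moved by transferring mass from one side of it to the other. Fix Lipschitz densities $\chi_1$ and $\chi_2$ supported in $[0,1/4]$ and $[3/4,1]$, and put
\[
\chi=\chi_1-\chi_2,\qquad w=c_0/\sqrt\Lambda,\qquad J=\lceil\log^3(1/\ell)\rceil .
\]
Here $c_0\in(0,1/8)$ is small in terms of $\varepsilon_0$. Note that $w/\ell=c_0N$, $\mu w=c_0/N$ and $\Lambda\ell^2=N^{-2}$.

We call a number \emph{negligible} if it is at most $e^{-cJ}$, and a function of $S$ negligible if $E_*|\cdot|$ is. Multiplication by a fixed power of $1/\ell$ preserves this property.

\begin{lemma}\label{lem:proj}
Let $\pi$ be a probability measure on $[-1,1]$ that gives mass at least $J^{-6}$ to every subinterval of length $1/(2J^2)$. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{J-1}$ be its orthonormal polynomials, and put $K(\tau,\eta)=\sum_q\varphi_q(\tau)\varphi_q(\eta)$. Then $\int K(\tau,\eta)\pi(d\tau)=1$, and for arguments in $[-1,1]$,
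\[
|\varphi_q|\le2J^3,\qquad|K|\le4J^7,\qquad|\partial_\tau K|\le4J^9 .
\]
Let $b$ be a density with $1/2\le b\le2$, and let $v$ be a bounded complex function with $\int v=0$ and $\Lambda\int|v|^2\le1$. Then, uniformly in $b$, $v$ and $|\tau|\le1$, the following difference is negligible:
\[
\Lik(b+v+\tau w\chi)-\int K(\tau,\eta)\,\Lik(b+v+\eta w\chi)\,\pi(d\eta).
\]
\end{lemma}

\begin{proof}
Markov's inequality states that $\sup|p'|\le J^2\sup|p|$ on $[-1,1]$ for a polynomial $p$ of degree below $J$. Hence $|p|\ge\frac12\sup|p|$ on a subinterval of length $1/(2J^2)$, and $\int p^2d\pi\ge\frac14J^{-6}\sup p^2$. So the $\varphi_q$ exist and satisfy the stated bounds. The integral of $K$ is $1$ by orthogonality.

For complex $|\zeta|\le2$, the Cauchy--Schwarz inequality and Eqn.~\ref{eq:fock} with $r=b$ give
\[
E_*|\Lik(b+v+\zeta w\chi)|\le\exp\Big(\Lambda\int|v+\zeta w\chi|^2\Big)\le C .
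\]
By Cauchy's formula, the coefficient of $\zeta^q$ has $E_*|\cdot|\le C2^{-q}$. The kernel $K$ reproduces the powers $q<J$. The remaining powers contribute at most $C(1+4J^7)2^{-J}$.
\end{proof}

\subsection*{B. Proof on the lower bound of order two}

Here the null model replaces the gap by a wide and shallow perturbation with the same first-order effect.

\begin{lemma}\label{lem:two}
For every $0\le s\le1$, we have $n^*\ge cN\mu^{-2}$.
\end{lemma}

\begin{proof}
Let $\pi$ have density $(1-|\tau|)_+$. It satisfies the condition of Lemma \ref{lem:proj}. Put
\[
x_\tau=\tfrac12-w\tau,\qquad b_\tau=1+\tau w\chi,\qquad v_\tau=m\chi_2-\psi_{x_\tau},\qquad
\bar v_\eta=\int K(\tau,\eta)v_\tau\,\pi(d\tau).
\]
Under $H_1$, let the trial have density $b_\tau+v_\tau$ with $\tau\sim\pi$. Lemma \ref{lem:real}(b) applies with $g=b_\tau+m\chi_2$, since $\int_0^{x_\tau}g=x_\tau+w\tau=1/2$.

Under $H_0$, let it have density $b_\eta+\bar v_\eta$ with $\eta\sim\pi$. We can write $\bar v_\eta=m\chi_2-\bar\psi_\eta$, where $\bar\psi_\eta$ is supported in $I_w=[\frac12-w,\frac12+2w]$. The function $\bar\psi_\eta$ is the convolution of $\psi_0$ with a function bounded by $4J^7/w$ and with Lipschitz constant at most $8J^9/w^2$. Thus $\theta:=\sup_{\eta,x}|\bar\psi_\eta(x)|\le CJ^7/N$, and $\bar\psi_\eta$ has Lipschitz constant at most $CJ^9\mu=o(1)$. So Lemma \ref{lem:real}(a) applies.

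Take $\nu[F]=F(1)-F(0)-F'(0)$, for which $k=2$ and $A=1$. Then $\Lik(b+v)=\Lik(b)+\Lik'(b)v+R(b,v)$, where $\Lik'(b)v$ is the derivative of $\Lik(b+yv)$ at $y=0$ and is linear in $v$. Hence $p_1-p_0=R_1-R_0+\mathcal E$, with
\begin{gather*}
R_1=\int R(b_\tau,v_\tau)\,\pi(d\tau),\qquad R_0=\int R(b_\eta,\bar v_\eta)\,\pi(d\eta),\\
\mathcal E=\int\Big[\Lik'(b_\tau)v_\tau-\int K(\tau,\eta)\,\Lik'(b_\eta)v_\tau\,\pi(d\eta)\Big]\pi(d\tau).
\end{gather*}
Apply Lemma \ref{lem:proj} with $b=1$ and $v=yv_\tau$ for $|y|=1$. Cauchy's formula for the derivative at $y=0$ then shows that $\mathcal E$ is negligible.

Pair $\eta$ with $-\eta$ and use the arithmetic--geometric mean inequality. This gives $p_0\ge\Lik(r)$ for $r=1-w^2\chi^2-\theta\mathbf 1_{I_w}$. Since $\Lambda w\theta\le CJ^7\mu=o(1)$, both $\Lambda\int(1-r)$ and $\Lambda\int(b_\tau-r)^2$ are bounded. Moreover,
\[
|\inner{v_\tau}{b_{\tilde\tau}-r}|\le C\mu(w+\theta)\le C/N,\qquad|\inner{v_\tau}{v_{\tilde\tau}}|\le C\mu .
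\]
The last bound improves to $C/N^2$ unless $|x_\tau-x_{\tilde\tau}|<3\ell$, an event of $\pi\otimes\pi$ probability at most $C/N$. Use Lemma \ref{lem:rem} with $\varepsilon=\sqrt\mu$ on this event and $\varepsilon=1/N$ off it. We get
\[
E_*[R_1^2/p_0]\le C(\mu^2/N+N^{-4})\le C\mu^2/N .
\]
Finally, $\Lambda\int\bar v_\eta^2\le C(N^{-2}+\Lambda w\theta^2)\le CJ^{14}\mu/N$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:rem} applies to $R_0$ with $\varepsilon^2=J^{14}\mu/N$. Thus $E_*[R_0^2/p_0]\le CJ^{28}\mu^2/N^2\le C\mu^2/N$. Lemma \ref{lem:hell} finishes the proof.
\end{proof}

\subsection*{C. Proof on the lower bounds of higher order}

Both models now contain many small bumps and dips. We replace the gap by a signed combination of these with the same first $k-1$ moments. We then absorb the signs into a small change in the law of the background. The constants in this part do not depend on $k$.

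\begin{lemma}\label{lem:high}
Let $0\le s\le1$ and $2\le k\le\log(1/\ell)$. Put $\delta=c_0\ell^s$ and $V=2k(2e/\delta)^{k-1}$. If $V\le N\ell^\alpha$ for a fixed $\alpha>0$, then $n^*\ge c(2e)^{-2k}N\mu^{-k}$ for small $\ell$.
\end{lemma}

\begin{proof}
\emph{Step 1: Matching moments.} Let $\mathcal Z$ consist of $k$ equally spaced points from $-\delta$ to $\delta$. Lagrange interpolation at the point $1$ gives weights $\lambda_y$ with $\sum_{y\in\mathcal Z}\lambda_yy^q=1$ for $0\le q<k$. Number the points $0,\dots,k-1$. The weight of point $i$ has modulus at most
\[
\frac{2^{k-1}}{(2\delta/(k-1))^{k-1}\,i!\,(k-1-i)!}\le\Big(\frac e\delta\Big)^{k-1}\binom{k-1}i .
\]
So $\sum_y|\lambda_y|\le(2e/\delta)^{k-1}$, and the functional $\nu[F]=F(1)-\sum_y\lambda_yF(y)$ satisfies the conditions preceding Lemma \ref{lem:rem} with $A=(2e)^k$. Put $\sigma(y)=k\lambda_y-1$. Then
\[
|\sigma|\le V,\qquad\frac1k\sum_y\sigma(y)=0,\qquad\frac1k\sum_yy\,\sigma(y)=1 .
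\]

\emph{Step 2: The alternative.} For $j=1,\dots,M$, put
\[
\tau_j=\frac{3\ell}{2w}(M+1-2j),\qquad x_j=\tfrac12-w\tau_j,\qquad v_j=m\chi_2-\psi_{x_j},
\]
where $M$ is the largest integer for which $\tau_1\le1-J^{-3}$. Then $M\asymp N$ and $x_{j+1}=x_j+3\ell$. The uniform measure $\pi$ on the $\tau_j$ is symmetric and satisfies the condition of Lemma \ref{lem:proj}. Define
\[
h(z,\eta)=1+\sum_{j=1}^Mz_jv_j+\eta w\chi,\qquad z\in[-\delta,\delta]^M,\quad|\eta|\le2 .
\]
The function $\sum_jz_j\psi_{x_j}$ is bounded by $\delta$ and has Lipschitz constant at most $4\delta/(3\ell)$. Also $mM\le2w$. Hence $h(z,\eta)$ is a density, and $\|h(z,\eta)-1\|_{C^s}\le\varepsilon_0/2$ for small $c_0$.

Let $t_0,\dots,t_{J-1}$ be independent with density $\rho(x)\propto(1-x^2/J^{12})_+^J$. Put $\xi_j=M^{-1}\sum_qt_q\varphi_q(\tau_j)$. Then $|\xi_j|\le2J^{10}/M$, so $|\xi_j|V\le1/2$. Given $t$, draw $z\in\mathcal Z^M$ from the product law
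\[
P_t(z)=\prod_{j=1}^M\frac{1+\xi_j\sigma(z_j)}k .
\]
From now on $E$ is the expectation over $(t,z)$ and an independent $\eta\sim\pi$. Put
\[
\eta_j=\tau_j+\frac mw\sum_{i<j}z_i,\qquad b_j=h(z,\eta_j)-z_jv_j .
\]
Note that $|\eta_j|\le2$ and that $b_j$ does not depend on $z_j$.

Under $H_1$, choose $j$ uniformly and independently, and let the trial have density $b_j+v_j$. The function $g=b_j+m\chi_2$ equals $1$ on $[x_j,x_j+3\ell]$, and
\[
\int_0^{x_j}g=x_j-m\sum_{i<j}z_i+w\eta_j=\tfrac12 .
\]
So Lemma \ref{lem:real}(b) applies, and $p_1=E\,M^{-1}\sum_j\Lik(b_j+v_j)$.

\emph{Step 3: A signed mixture without gaps.} Put
\[
R_z=\frac1M\sum_jR(b_j,v_j),\qquad R=ER_z,\qquad Y_j=\frac{\sigma(z_j)}{1+\xi_j\sigma(z_j)} .
\]
Given $t$, the $Y_j$ are independent, centered and bounded by $2V$. The ratio of $\lambda_{z_j}$ to the conditional probability of $z_j$ equals $1+(1-\xi_j)Y_j$. Since $b_j$ does not depend on $z_j$,
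\begin{equation}\label{eq:signed}
p_1-R=E\,\frac1M\sum_j\sum_{y\in\mathcal Z}\lambda_y\Lik(b_j+yv_j)
=E\,\frac1M\sum_j\big(1+(1-\xi_j)Y_j\big)\Lik(h(z,\eta_j)).
\end{equation}
Given $t$, the variable $z_i$ has mean $\xi_i$. By Hoeffding's inequality, $|\sum_{i<j}z_i|\le2J^{10}+\sqrt{JM}$ for all $j$, except with probability $2Me^{-J/2}$. Outside this exceptional event, $|\eta_j-\tau_j|\le J/\sqrt M$.

Let $\tilde\eta_j$ be the point of $[\tau_j-J/\sqrt M,\tau_j+J/\sqrt M]\subset[-1,1]$ nearest to $\eta_j$. It depends only on $z_1,\dots,z_{j-1}$. Replacing $\eta_j$ by $\tilde\eta_j$ in Eqn.~\ref{eq:signed} makes a negligible change, because $V\le1/\ell$ and each likelihood ratio has $E_*$ mean one. Now apply Lemma \ref{lem:proj} with $b=h(z,0)$ and $v=0$. Up to a negligible term,
\begin{equation}\label{eq:D}
p_1-R=E\big[(D_1+D_2+D_3)\,\Lik(h(z,\eta))\big],
\end{equation}
where
\begin{align*}
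D_1&=\frac1M\sum_jK(\tilde\eta_j,\eta),\\
D_2&=\frac1M\sum_j\big[(1-\xi_j)K(\tilde\eta_j,\eta)-K(\tau_j,\eta)\big]Y_j,\\
D_3&=\frac1M\sum_jK(\tau_j,\eta)Y_j=\sum_q\varphi_q(\eta)\,\frac{\partial}{\partial t_q}\log P_t(z).
\end{align*}

\emph{Step 4: Removing the signs.} The term $D_3$ may be large, so we integrate it by parts, as in the proof of the van Trees inequality \cite{gl}. The factor $\Lik(h(z,\eta))$ does not depend on $t$, and $\rho$ vanishes at the ends of its support. The right side of Eqn.~\ref{eq:D} is therefore unchanged if $D_3$ is replaced by
\[
D_4=-\sum_q\varphi_q(\eta)\,\frac{\rho'(t_q)}{\rho(t_q)} .
\]
Put $D=D_1+D_2+D_4$. We bound the three terms in turn.

Since $M^{-1}\sum_jK(\tau_j,\eta)=1$, we have $|D_1-1|\le4J^{10}/\sqrt M=o(1)$. Integrating over $\eta$ gives $ED_1=1$.

Given $(t,\eta)$, the sum $D_2$ consists of $M$ martingale differences, each bounded by $CJ^{10}V/M^{3/2}$. So $ED_2=0$, and Azuma's inequality gives
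\[
\Pr(|D_2|>1/4)\le2\exp\big(-cM^2/(J^{20}V^2)\big).
\]
This is negligible because $M/V\ge c\ell^{-\alpha}$.

The normalizing integral of $\rho$ is at least $2J^6/(J+1)$. Hence $\Pr(|t_q|>J^6/2)\le(J+1)(3/4)^J$ and $\int(\rho')^2/\rho\le4J^2(J+1)/J^{12}\le1$. If every $|t_q|\le J^6/2$, then $|\rho'/\rho|\le2J^{-5}$ at each $t_q$, and $|D_4|\le4/J$. Also $ED_4=0$.

It follows that $ED=1$, that $ED^2\le\ell^{-C}$, and that $\Pr(D<1/2)$ is negligible. By the Cauchy--Schwarz inequality, $E(1/2-D)_+$ is negligible. Thus
\[
\tilde D=\frac{\max\{D,1/2\}}{E\max\{D,1/2\}}
\]
is a probability density with $\tilde D\ge1/3$, and $E|\tilde D-D|$ is negligible.

Under $H_0$, draw $(t,z,\eta)$ from its law reweighted by $\tilde D$, and let the trial have density $h(z,\eta)$. Lemma \ref{lem:real}(a) applies, and $p_0=E[\tilde D\,\Lik(h(z,\eta))]$. By Eqn.~\ref{eq:D}, $p_1-p_0=R+\mathcal E$ with $\mathcal E$ negligible.

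\emph{Step 5: The remainder.} Put $r_z=h(z,0)-2w^2\chi^2$. For $|\eta|\le1$ we have $\sqrt{h(z,\eta)h(z,-\eta)}\ge r_z\ge1/2$. Since $\pi$ is symmetric and $\tilde D\ge1/3$, it follows that $p_0\ge\frac13E\Lik(r_z)$. The Cauchy--Schwarz inequality then gives
\[
E_*\frac{R^2}{p_0}\le3\,E\,E_*\frac{R_z^2}{\Lik(r_z)}
=\frac3{M^2}\sum_{i,j}E\,E_*\frac{R(b_i,v_i)R(b_j,v_j)}{\Lik(r_z)} .
\]
Fix $z$ and take $r=r_z$. We have $b_j-r=\eta_jw\chi+2w^2\chi^2-z_jv_j$, so $\Lambda\int(b_j-r)^2$ is bounded, as is $\Lambda\int(1-r)$. The trapezoids do not overlap. Hence $|\inner{v_i}{v_j}|$ is at most $C\mu$ for $i=j$ and at most $C/N^2$ for $i\ne j$. In both cases,
\[
|\inner{v_i}{b_j-r}|\le C\mu w+|\inner{v_i}{v_j}|\le C/N+|\inner{v_i}{v_j}| .
\]
Use Lemma \ref{lem:rem} with $\varepsilon=\sqrt\mu$ for $i=j$ and $\varepsilon=1/N$ for $i\ne j$. Since $1/N\le\mu$,
\[
E_*[R^2/p_0]\le CA^2\big(\mu^k/M+N^{-2k}\big)\le C(2e)^{2k}\mu^k/N .
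\]
Finally, $\mu^k/N\ge\ell^{k+1}\ge\exp(-2\log^2(1/\ell))$, which exceeds the negligible quantity $E_*|\mathcal E|$. Lemma \ref{lem:hell} finishes the proof.
\end{proof}

\end{document}
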